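# Open-Loop Analog Training Caps the Singular Values That Muon Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-precision analog training runs an optimizer digitally, collects its updates in a residual buffer, and writes them to a crossbar with unverified pulses. This interface has been proposed as optimizer-agnostic. We show that on asymmetric devices it penalizes Muon increasingly as the width grows. A $D\times D$ array with conductance range $\tau$ can store singular values of order $\tau D$. For ridge-regularized low-rank tasks with Gaussian gradient noise, we prove that in a wide, fine-granularity limit Muon optimizes under the unintended constraint $\|W\|\le R\tau\sqrt D$. We determine $R$ exactly; it tends to $\sqrt{\pi/2}$ for large steps or long momentum. The ceiling persists as the gradient noise vanishes. We also give a finite-size bound for fixed devices, and least-squares problems on which Muon learns almost nothing while Lion recovers the target through the same interface.

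## 1 Introduction

Analog in-memory computing stores weights as conductances and changes them with electrical pulses. Positive and negative pulses have unequal effects, and this asymmetry biases training. For SGD, the bias is a penalty proportional to the gradient noise, so larger batches reduce it (Wu et al., 2025, 2026a).

Wu et al. (2026b) scale analog training to Transformers by keeping the optimizer digital. A buffer converts its output into open-loop pulses, and a weight mapping keeps the conductance scale independent of width. They describe the interface as optimizer-agnostic and test seven optimizers, including Muon and Lion, at width 48. Their large runs use AdamW. This leaves a question:

> **Q)** *Does a residual buffer with open-loop pulses serve matrix optimizers as well as coordinatewise ones when the layer becomes wide?*

A heuristic suggests that it does not. A Muon step whose entries have root mean square $a$ pulses has spectral norm only $a\sqrt D$. Orthogonalization also scales weak noise up to full size, so each device keeps firing at some rate $\nu$. Every pulse pulls its conductance slightly toward zero. The two effects balance when $\nu\|W\|/\tau=a\sqrt D$.

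Proving this takes more than a weight-decay argument. The pulse rates are random, differ between devices, and depend on the iterates. Entrywise damping at unequal rates need not respect any spectral bound.

**Our contributions.**

- **C1) A separation that appears with width.** A nonasymptotic bound shows that Muon's conductances collapse for a broad class of possibly nonconvex losses (Theorem 1). Lion has a width-independent accuracy guarantee on least squares (Theorem 2).
- **C2) A sharp spectral ceiling.** We identify the limiting pulse rate $\nu$ and prove that Muon concentrates on the stationary points of the problem constrained to $\|W\|\le(a/\nu)\tau\sqrt D$ (Theorem 4). On least squares it clips the target's singular values (Corollary 5).
- **C3) Consequences for co-design.** No orthogonal remapping of the weights prevents the collapse. Firing pulses in bursts raises the ceiling, and we determine the required burst length up to a momentum-dependent factor (Section 3).

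### 1.1 Hardware and Optimizer Model

**Pulse response.** We work in conductance coordinates and write $\delta$ for the write granularity. A pulse of polarity $\pm$ sends $w$ to $w\pm\delta q_\pm(w)$. Set

$$F=\frac{q_++q_-}{2},\qquad \varrho=\frac{q_--q_+}{q_-+q_+}.$$

**Assumption 1.** Conductances lie in a compact interval $I$ that has $0$ in its interior and is preserved by pulses. The functions $q_\pm\ge0$ are $C^2$. On $I$ we have $F>0$ and $\varrho'>0$, with $F(0)=1$ and $\varrho(0)=0$.

Define $\tau=1/\varrho'(0)$. The soft-bounds device $q_\pm(w)=1\mp w/\tau$ on $[-\tau,\tau]$ is the basic example. Formal statements use units in which $\tau=1$.

**Residual buffer.** Let $x_k\in\mathbb R^{D\times D}$ be the requested update, measured in pulses. The transfer rule of Wu et al. (2026b) is

$$N_k=\operatorname{trunc}(h_k+x_k),\qquad h_{k+1}=h_k+x_k-N_k, \tag{1}$$

with entrywise truncation toward zero. Each device receives the signed number of pulses in $N_k$, which produces $W_{k+1}$. We take $h_0=0$ and any deterministic $W_0\in I^{D\times D}$.

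**Optimizers.** The stochastic gradient is $G_k=\nabla f(W_k)+\sigma\Xi_k$, where $\sigma>0$ and all entries of all $\Xi_k$ are independent standard Gaussians. Nesterov momentum with $\beta\in[0,1)$ gives

$$p_k=\sum_{j=0}^k\mu_jG_{k-j},\qquad \mu_0=1-\beta^2,\quad \mu_j=(1-\beta)\beta^{j+1}\ \ (j\ge1).$$

The weights $\mu_j$ sum to one. With $\operatorname{msign}$ denoting the orthogonal polar factor, we compare Muon (Jordan et al., 2024) and Lion (Chen et al., 2023):

$$\text{Muon: }\ x_k=-a\sqrt D\,\operatorname{msign}(p_k),\qquad \text{Lion: }\ x_k=-a\operatorname{sgn}(p_k).$$

Both request a root mean square of $a$ pulses per device. If logical weights are $sW$ and Muon's learning rate is $\eta$, then $a=\eta/(s\delta\sqrt D)$. The mapping of Wu et al. (2026b) has $s\propto D^{-1/2}$, so a fixed device and learning rate give a width-independent $a$.

For a horizon $T$, write

$$\overline{\mathbb E}\,Y_k=\frac1T\sum_{k<T}\mathbb E\,Y_k,\qquad \bar\delta=\delta+\frac1{\delta T}.$$

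The norms $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are spectral, nuclear, Frobenius and entrywise $\ell_1$.

### 1.2 Related Work

The buffered architecture follows Nandakumar et al. (2020). Gokmen and Haensch (2020) observed that asymmetry adds an implicit cost, and Wu et al. (2024, 2025, 2026a) developed the theory for SGD and Tiki-Taka-type methods. Their penalty for SGD is separable over devices and vanishes with the noise. The effect proved here couples the whole array and survives that limit.

Chen, Li and Liu (2025) showed that digital Muon with decoupled weight decay solves a spectrally constrained problem; see also Pethick et al. (2025). We use their stationarity gap. Their decay is a prescribed scalar, whereas our optimizer has no decay term. Xie (2026) studies digital Muon under Gaussian gradient noise through the smoothed polar map.

Our pulse count uses the crossing formula of Łochowski (2017). The connection between hysteresis and truncated variation appears in Łochowski and Ghomrasni (2015). We know of no earlier analysis of a matrix optimizer under (1) on asymmetric devices.

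## 2 The Spectral Ceiling of Open-Loop Muon

### 2.1 Why does width separate Muon from Lion?

The first result holds at every width, granularity and horizon.

**Theorem 1 (Collapse).** *Let $f(W)=\frac\kappa2\|W\|_F^2+\phi(W)$, where $\kappa\ge0$ and $\phi$ is $C^1$ with $\|\nabla\phi\|_*\le L$. Run Muon with any deterministic step schedule $a_k\in[a_-,a_+]$, where $a_->0$. Then*

$$\frac{\overline{\mathbb E}\|W_k\|_F^2}{D^2}\le C\Big(\bar\delta+\frac1D+\sqrt\gamma\Big),\qquad \gamma:=\frac{\kappa\bar\delta+LD^{-3/2}}{\sigma},$$

*where $C$ depends only on $q_\pm$, $I$, $a_\pm$ and $\beta$.*

**Theorem 2 (Width-independent accuracy of Lion).** *Let $f(W)=\frac12\|W-W^*\|_F^2$, where $W^*\in I^{D\times D}$ and $|\varrho(W^*_{ij})|\le\frac12$ for all $i,j$. Then Lion satisfies*

$$\frac{\overline{\mathbb E}\|W_k-W^*\|_F^2}{D^2}\le C(\sigma^2+\bar\delta),$$

*where $C$ depends only on $q_\pm$, $I$, $a$ and $\beta$.*

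Appendix B proves both theorems. To compare them, take soft-bounds devices and a rank-one target with entries $\pm\frac12$, so that $\kappa=1$ and $L=D/2$. Let $\sigma=\sqrt\delta$ and $D,T\ge\delta^{-2}$. Lion's mean squared error per entry is $O(\delta)$. Muon's mean squared *conductance* is $O(\delta^{1/4})$, so its loss is essentially that of the zero matrix. The problem is perfectly conditioned, and the target lies well inside the device range.

### 2.2 The pulse rate of the residual buffer

Locating the ceiling requires the exact rate at which the buffer fires. Define

$$t_m=\frac{\sum_{j\ge0}\mu_j\mu_{j+|m|}}{\sum_{j\ge0}\mu_j^2},\qquad \chi(t)=\sum_{j\ \mathrm{odd}}\left(\frac{4(j+1)}{\pi j(j+2)}\right)^2t^j,$$

where $\chi(1)=1$. Let $(y_k)$ be the centered stationary Gaussian sequence with covariance $\chi(t_m)$ at lag $m$. Lemma 9 shows that it describes one entry of orthogonalized momentum noise.

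For $x\in\mathbb R^n$ with partial sums $X_0=0,X_1,\dots,X_n$, the truncated variation is

$$\mathrm{TV}_b(x)=\max_{k_0<\dots<k_m}\ \sum_{i=1}^m\big(|X_{k_i}-X_{k_{i-1}}|-b\big)_+,$$

where $m$ is also free. Set

$$\nu=\lim_{n\to\infty}\frac1n\,\mathbb E\,\mathrm{TV}_1(ay_0,\dots,ay_{n-1}),\qquad R=R(a,\beta)=\frac a\nu. \tag{2}$$

The limit exists by superadditivity.

**Proposition 3 (Height of the ceiling).** *The ratio $R$ is finite and nonincreasing in $a$, and*

$$\sqrt{\frac2\pi}-\frac{\arccos\chi(t_1)}{\pi a}\ \le\ \frac1R\ \le\ \min\Big\{\sqrt{\frac2\pi},\ av\Big\},\qquad v:=\sum_{m\in\mathbb Z}\chi(t_m).$$

*Also $R\le13/a$ for $a\le1$. In particular, $R\to\sqrt{\pi/2}$ as $a\to\infty$ or $\beta\to1$.*

The proof is in Appendix C. For $a=1$ and $\beta=0.95$, the bounds give $1.25<R<1.92$.

### 2.3 The problem that Muon actually solves

Fix $r$, $K$, and a function $g:\mathbb R^{r\times r}\to\mathbb R$ with bounded Lipschitz gradient. Convexity is not required. For each $D$, let $A,B\in\mathbb R^{D\times r}$ have orthonormal columns and entries bounded by $K/\sqrt D$ in absolute value. Consider

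$$f(W)=\tfrac12\|W\|_F^2+D\,g\big(A^{\mathsf T}WB/\sqrt D\big). \tag{3}$$

The reduced loss is $\hat f(S)=\frac12\|S\|_F^2+g(S)$. Its stationary points on the spectral ball of radius $R$ form the set

$$\mathcal K=\big\{S:\ \|S\|\le R,\ \ \langle\nabla\hat f(S),S'-S\rangle\ge0\ \text{ whenever }\|S'\|\le R\big\}.$$

**Theorem 4 (Sharp ceiling).** *Fix $a$, $\beta$ and the response functions. Let $D\to\infty$ with*

$$\bar\delta D\log D\to0,\qquad \sigma\to0,\qquad \sigma D\to\infty. \tag{4}$$

*Then Muon on (3) satisfies*

$$\overline{\mathbb E}\,\min_{S\in\mathcal K}\big\|W_k/\sqrt D-ASB^{\mathsf T}\big\|_F\to0 .$$

*In particular, $\overline{\mathbb E}\,(\|W_k\|/\sqrt D-R)_+\to0$.*

The proof is in Appendix D. A linear $g$ gives least squares, where $\mathcal K$ consists of the projection of the target onto the ball. Together with Theorem 2, this yields the following.

**Corollary 5 (Singular-value clipping).** *Let $f=\frac12\|W-W^*\|_F^2$ with $W^*=\sqrt D\,A\operatorname{diag}(\theta_i)B^{\mathsf T}$ and fixed $\theta_i\ge0$. Under (4), Muon satisfies*

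$$\overline{\mathbb E}\,\big\|W_k-\sqrt D\,A\operatorname{diag}\big(\min\{\theta_i,R\}\big)B^{\mathsf T}\big\|_F=o(\sqrt D).$$

*If also $\sigma^2D\to0$, Lion satisfies $\overline{\mathbb E}\|W_k-W^*\|_F=o(\sqrt D)$.*

Muon therefore learns each singular value below the ceiling with vanishing bias and cuts off each one above it. This happens even when the noise per entry is negligible compared with the target's entries.

## 3 Consequences for Scaling Up

**Weight mapping.** The mapping of Wu et al. (2026b) initializes conductances with standard deviation $\tau/\omega$, which gives spectral norm about $2\tau\sqrt D/\omega$. The ceiling in Theorem 4 is $R\omega/2$ times this value. For $\omega=3$, $a=1$ and $\beta=0.95$, the factor lies between $1.8$ and $2.9$. The ceiling is thus on the scale of the initialization itself.

Rotations do not prevent the collapse. Theorem 1 still holds if the array stores any orthogonal transformation of the $D^2$ weights (see the remark in Appendix B).

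**Burst transfer.** Suppose the controller waits for $m$ pulses to accumulate and fires them together, with $m$ fixed. This replaces $(a,\delta)$ by $(a/m,m\delta)$ at the same learning rate. Our proofs use the pulse law only through expansion (5) below, which bursts also satisfy.

By Proposition 3 and Corollary 5, a target with top singular value $\theta\sqrt D$ is recovered once $m\ge av\theta$. For $\theta>13$, recovery requires $m\ge a\theta/13$. Coarser transfer therefore removes a bias that finer transfer creates.

**Existing measurements.** In the width-48 comparison of Wu et al. (2026b), Muon is best at every depth in digital training, while Lion is best at every depth in their analog profile S. This reversal is consistent with our results, but the theorems do not establish its cause.

## 4 Conclusion, Limitations, and Future Work

On asymmetric devices, open-loop transfer imposes a spectral constraint on Muon. Its radius is set by the buffer's pulse rate and is smaller, by a factor of order $\sqrt D$, than what the array can store.

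**Limitations.** We assume isotropic Gaussian noise, exact polar factors, and identical deterministic devices with a calibrated symmetric point. The guarantees concern time averages. The constant in Theorem 1 is unoptimized and deteriorates as $a_-\to0$. Theorem 4 requires bounded rank, delocalized directions, and granularity finer than $1/(D\log D)$. We report no experiments.

**Future Work.** It remains open whether the sharp ceiling holds at fixed granularity, with Newton–Schulz orthogonalization, and under the structured noise of Transformer training.

# Supplementary Material

## A Notation and Basic Estimates

Scalar functions, absolute values and squares act entrywise on matrices, and $\odot$ is the entrywise product. Positive constants $c,C$ may depend on $q_\pm$, $I$, $\beta$ and the step bounds. In Appendix D they may also depend on $r,K,g$. We assume $\bar\delta\le1$, since otherwise Theorems 1 and 2 are trivial. Note that $1/T\le\bar\delta^2$.

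A pulse of polarity $s$ changes $w$ by $\delta F(w)(s-\varrho(w))$. Hence, entrywise,

$$\begin{aligned}W_{k+1}-W_k&=\delta F(W_k)\odot\big(N_k-|N_k|\odot\varrho(W_k)\big)+O(\delta^2N_k^2),\\ |W_{k+1}-W_k|&\le C\delta|N_k|.\end{aligned} \tag{5}$$

Rule (1) gives $|h_k|<1$ and

$$|N_k|+|h_{k+1}|\le|h_k|+|x_k|. \tag{6}$$

Thus $\|N_k\|_F\le CD$ and $\|W_{k+1}-W_k\|_F\le C\delta D$. The pulse rates over a window of length $n$ are

$$\Lambda_k=\frac1n\sum_{j<n}|N_{k+j}|,\qquad\text{with }\ \|\Lambda_k\|_F\le CD.$$

Call a map $\mathcal T:I^{D\times D}\to\mathbb R^{D\times D}$ *regular* if its entries are bounded by $C$ and it is $C$-Lipschitz in Frobenius norm. Entrywise products of regular maps are regular.

**Lemma 6 (Balance).** *If $\mathcal T$ is regular and $\mathcal T(W)=F(W)\odot\nabla\Psi(W)$ for some $\Psi$, then*

$$\big|\overline{\mathbb E}\,\langle\mathcal T(W_k),\ x_k-\Lambda_k\odot\varrho(W_k)\rangle\big|\le Cn\bar\delta D^2 .$$

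*Proof.* The map $\nabla\Psi$ is regular, so Taylor's theorem and (5) give

$$\Psi(W_{k+1})-\Psi(W_k)=\delta\langle\mathcal T(W_k),N_k-|N_k|\odot\varrho(W_k)\rangle+O(\delta^2D^2).$$

The oscillation of $\Psi$ is $O(D^2)$. After telescoping, the inner product has time average $O(\bar\delta D^2)$.

Since $N_k=x_k+h_k-h_{k+1}$, summation by parts replaces the signed term $N_k$ by $x_k$ at cost $O(\delta D^2+D^2/T)$. The matrix $\mathcal T(W_k)\odot\varrho(W_k)$ moves by $O(j\delta D)$ in Frobenius norm over $j$ steps. Shifting the index therefore replaces $|N_k|$ by $|N_{k+j}|$ at cost $O(j\delta D^2+jD^2/T)$. Average over $j<n$. ∎

Extend the noise independently to negative times and define

$$Z_k=\frac{\sum_{j\ge0}\mu_j\Xi_{k-j}}{\|\mu\|_2\sqrt D},\qquad \sigma'=\sigma\|\mu\|_2,\qquad M_k=\frac{p_k}{\sqrt D}-\sigma'Z_k,$$

$$V_k=\frac{W_k}{\sqrt D},\qquad U_k=\operatorname{msign}(p_k),\qquad O_k=\operatorname{msign}(Z_k),\qquad \varepsilon_k=\frac{\|U_k-O_k\|_F}{\sqrt D}.$$

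Each $Z_k$ has independent $N(0,1/D)$ entries, and $\mathbb E\|Z_k\|\le2$. Its polar factor $O_k$ is Haar distributed and independent of $Z_k^{\mathsf T}Z_k$. We omit the index $k$ when it is clear.

**Lemma 7 (Decorrelation).** *If $\mathcal T$ is regular and $\psi$ is matrix-valued with $\mathbb E\psi(Z_k)=0$ and $\mathbb E\|\psi(Z_k)\|_F^2\le D^2$, then*

$$|\mathbb E\langle\psi(Z_k),\mathcal T(W_k)\rangle|\le C\delta D^2.$$

*Proof.* Write $\mathcal T(W_k)$ as the constant $\mathcal T(W_0)$ plus the increments $\mathcal T(W_i)-\mathcal T(W_{i-1})$ for $1\le i\le k$. Increment $i$ has norm $O(\delta D)$ and is determined by $(\Xi_l)_{l<i}$.

These variables account for a fraction $\alpha^2\le C\beta^{2(k-i)}$ of the variance of $Z_k$. By Mehler's formula, conditioning on them contracts mean-zero functions of $Z_k$ by the factor $\alpha$ in $L^2$. Increment $i$ thus contributes at most $C\beta^{k-i}\delta D^2$. Sum over $i$. ∎

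**Lemma 8 (Stability of the polar factor).** *We have $0\le\sigma'\langle O-U,Z\rangle\le\langle U-O,M\rangle$. For every $u>0$,*

$$\mathbb E\,\varepsilon^2\le8u+\frac8D+\frac2{uD}\,\mathbb E\langle O-U,Z\rangle .$$

*Proof.* Among orthogonal matrices, $O$ maximizes $\langle\cdot,Z\rangle$ and $U$ maximizes $\langle\cdot,M+\sigma'Z\rangle$. This gives the first claim.

Let $s_i$ and $v_i$ be the singular values and right singular vectors of $Z$. Then $\langle O-U,Z\rangle=\frac12\sum_is_i\|(O-U)v_i\|_2^2$, so

$$\|O-U\|_F^2\le4\,\#\{i:s_i\le u\}+\tfrac2u\langle O-U,Z\rangle .$$

It remains to show $\mathbb E\#\{i:s_i\le u\}\le2uD+2$. Put $m=\lceil uD\rceil+1$. The claim is trivial if $m\ge D$. Otherwise delete $m$ columns of $Z$ to obtain $Z'$. The inverse Wishart mean gives $\mathbb E\operatorname{tr}(Z'^{\mathsf T}Z')^{-1}=D(D-m)/(m-1)$. By interlacing, the expected count is at most $m+u^2D^2/(m-1)\le2uD+2$. ∎

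## B Finite-Size Bounds

### B.1 Proof of Theorem 1

**An energy inequality.** Apply Lemma 6 with $n=1$ and $\mathcal T(W)=W$, using $\Psi(W)=\sum_{ij}\int_0^{W_{ij}}w/F(w)\,dw$. We have $w\varrho(w)\ge cw^2$, and Lemma 7 gives $\sqrt D\,|\mathbb E\langle O,W\rangle|\le C\delta D^2$. Hence

$$\sqrt D\;\overline{\mathbb E}\,a_k\langle U-O,W\rangle+c\,\overline{\mathbb E}\langle|N|,W^2\rangle\le C\bar\delta D^2 . \tag{7}$$

**The update is close to orthogonalized noise.** By definition,

$$\sqrt D\,M_k=\sum_{j\le k}\mu_j\nabla f(W_{k-j})-\sigma\sum_{j>k}\mu_j\Xi_{k-j}. \tag{8}$$

Using $\|\cdot\|_*\le\sqrt D\|\cdot\|_F$ and $\|W_k-W_{k-j}\|_F\le Cj\delta D$, we get

$$\mathbb E\|M_k-\kappa V_k\|_*\le L/\sqrt D+C\kappa\delta D+C(\kappa+\sigma)\beta^kD.$$

Inequality (7) gives $\overline{\mathbb E}\,a_k\langle U-O,V\rangle\le C\bar\delta D$. Since $\|U-O\|\le2$, it follows that

$$\overline{\mathbb E}\,a_k\langle U-O,M\rangle\le C\sigma D(\gamma+1/T).$$

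Lemma 8 with $u=\sqrt{\gamma+1/T}$ now yields

$$\overline{\mathbb E}\,\varepsilon^2\le C(\sqrt\gamma+\bar\delta+1/D). \tag{9}$$

**The devices keep firing.** Let $J_{ij}$ be the indicator of $a_-\sqrt D|O_{ij}|\ge3$. If $J_{ij}=1$ and $a_k\sqrt D|U_{ij}-O_{ij}|\le1$, then $|x_{ij}|\ge2$ and a pulse is fired. Thus, entrywise,

$$|N|\ge J-a_+^2D(U-O)^2.$$

The variable $\sqrt D\,O_{ij}$ is asymptotically standard Gaussian, so $\mathbb EJ_{ij}\ge c$ for $D\ge D_0$. For smaller $D$, the term $C/D$ makes the theorem trivial. Lemma 7 with $\psi=J-\mathbb EJ$ and $\mathcal T=W^2$ gives

$$\overline{\mathbb E}\langle|N|,W^2\rangle\ge c\,\overline{\mathbb E}\|W\|_F^2-CD^2(\delta+\overline{\mathbb E}\varepsilon^2).$$

Substitute this into (7) and use $\sqrt D|\langle U-O,W\rangle|\le D\varepsilon\|W\|_F$. Young's inequality gives $\overline{\mathbb E}\|W\|_F^2\le CD^2(\bar\delta+\overline{\mathbb E}\varepsilon^2)$. Now apply (9). ∎

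**Remark (Orthogonal remapping).** Suppose the array stores $\mathcal QW$ and receives requests $\mathcal Qx_k$, for a linear isometry $\mathcal Q$ of Frobenius space. Apply the entrywise steps above in device coordinates. Inner products and Frobenius norms are unchanged, so only $\mathbb EJ_{ij}\ge c$ needs checking. Meckes (2008) proves that for every $Y$ with $\|Y\|_F=1$, the law of $\sqrt D\langle Y,O\rangle$ is within total variation distance $2\sqrt3/(D-1)$ of $N(0,1)$. This gives the bound uniformly in $\mathcal Q$.

### B.2 Proof of Theorem 2

Consider one entry and put $e=w-w^*$. Take $n=\lceil2/a\rceil$, so that (6) gives $\Lambda\le a+1/n\le3a/2$. We have

$$ex\le-a|e|+2a|p-e|,\qquad -e\varrho(w)\le-e\varrho(w^*)\le|e|/2 .$$

Lemma 6 in dimension one, with $\mathcal T(w)=|e|e$, gives

$$\tfrac a4\,\overline{\mathbb E}e^2\le2a\,\overline{\mathbb E}\,|e||p-e|+C\bar\delta.$$

Finally, $\mathbb E(p_k-e_k)^2\le C(\sigma^2+\delta^2+\beta^{2k})$. Apply Young's inequality and average over entries. ∎

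## C The Pulse Rate

### C.1 Entries of orthogonalized noise

**Lemma 9.** *For fixed $n$, the vector $(\sqrt D\,[O_k]_{ij})_{k<n}$ has a law independent of $i,j$, and it converges in law to $(y_k)_{k<n}$ as $D\to\infty$.*

*Proof.* By orthogonal invariance, the vector has the law of $(\sqrt D\,u^{\mathsf T}O_ku')_{k<n}$ for independent uniform unit vectors $u,u'$. Up to a factor tending to one, $\sqrt D\,u$ is a standard Gaussian vector. With that replacement, the vector is conditionally Gaussian with covariances $u'^{\mathsf T}O_k^{\mathsf T}O_lu'$. These differ from $\operatorname{tr}(O_k^{\mathsf T}O_l)/D$ by $O(D^{-1/2})$ in $L^2$.

Let $\mathcal H_k=\begin{pmatrix}0&Z_k\\Z_k^{\mathsf T}&0\end{pmatrix}$. Then

$$\tfrac1D\operatorname{tr}(O_k^{\mathsf T}O_l)=\tfrac1{2D}\operatorname{tr}\big(\operatorname{msign}(\mathcal H_k)\operatorname{msign}(\mathcal H_l)\big).$$

We use two standard facts (Voiculescu, 1991; Biane, 1997).

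1. Normalized traces of polynomials in $(\mathcal H_k,\mathcal H_l)$ converge in probability to those of a standard semicircular pair $(s,s')$ with correlation $t=t_{k-l}$.
2. For the orthonormal polynomials $P_j(2\cos\theta)=\sin((j+1)\theta)/\sin\theta$, the trace of $P_i(s)P_j(s')$ is $t^j\mathbf 1_{i=j}$.

The coefficient of $P_j$ in the sign function is zero for even $j$. For odd $j$ it is

$$\frac4\pi\int_0^{\pi/2}\sin((j+1)\theta)\sin\theta\,d\theta=\pm\frac{4(j+1)}{\pi j(j+2)} .$$

The spectral law of $\mathcal H_k$ converges, with all moments, to the semicircle law, which has no atom at zero. Polynomial approximations of the sign function in $L^2$ therefore pass to the limit. The normalized trace converges in probability to $\chi(t_{k-l})$. ∎

### C.2 Pulses as interval crossings

For $b\in(0,2]$, the number of crossings of $[\theta,\theta+b]$ by $x$ counts the alternations of its partial sums between $(-\infty,\theta]$ and $[\theta+b,\infty)$. Let $\mathrm{Cr}(x;\theta,b)$ be the sum of these counts over all integer translates of the interval. Theorem 1 of Łochowski (2017) states that $\mathrm{TV}_b$ is the integral of the crossing count over all real translates. Hence

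$$\int_0^1\mathrm{Cr}(x;\theta,b)\,d\theta=\mathrm{TV}_b(x). \tag{10}$$

Step $k$ completes at most $|x_k|+1$ crossings. Cutting $x$ in two loses at most one crossing for each interval that contains the cut point in its interior, so at most two in total.

Suppose a buffer starts at $h\in(-1,1)$ and receives $x$. Then

$$\mathrm{Cr}(x;-h,1)\le\sum_k|N_k|\le\mathrm{Cr}(x;-h,1)+1. \tag{11}$$

To see this, let $P_k=\sum_{l<k}N_l$, so that $|h+X_k-P_k|<1$. For an integer $j$, the inequality $h+X_k\ge j+1$ forces $P_k\ge j+1$, and $h+X_k\le j$ forces $P_k\le j$. By truncation toward zero, $P$ traverses the edge $\{j,j+1\}$ upward only in the first case and downward only in the second. Traversals and crossings therefore agree, apart from at most one extra traversal of the edge containing $h$.

**Lemma 10.** *Let $\nu_b$ be the limit in (2) with $\mathrm{TV}_b$ in place of $\mathrm{TV}_1$. It is continuous in $b>0$. For each $\theta$ and $b\in(0,2]$,*

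$$n^{-1}\mathrm{Cr}\big((ay_k)_{k<n};\theta,b\big)\to\nu_b\quad\text{in }L^2 .$$

*Proof.* The function $b\mapsto\nu_b$ is convex and finite, hence continuous.

The filter $\sum_j\mu_jz^j=(1-\beta)\big(1+\beta/(1-\beta z)\big)$ has real part at least $1-\beta$ on the unit circle. So $(t_m)$ has spectral density bounded below. The linear coefficient of $\chi$ is positive, and each $(t_m^j)_m$ is a covariance sequence. Therefore $y=y'+\xi$ in law, where $\xi$ is nondegenerate Gaussian white noise independent of $y'$.

Cut $ay$ into blocks $x^{(i)}$ of length $m$, and let $X$ denote the partial sums of the whole sequence. Put

$$d_i=\mathrm{Cr}(x^{(i)};\theta-X_{im},b)-\mathrm{TV}_b(x^{(i)}).$$

For $i<i'$, condition on $y'$ and on all of $\xi$ outside the gap between the two blocks. This fixes $d_i$ and $x^{(i')}$. The offset $X_{i'm}$ remains Gaussian with variance proportional to the gap length, so its density modulo one tends uniformly to one as $i'-i\to\infty$. By (10), $\mathbb E\,d_id_{i'}\to0$ uniformly in $i$. The averages of the $d_i$ thus tend to zero in $L^2$.

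The Gaussian sequence $y$ is mixing because its covariances tend to zero. By the ergodic theorem, the averages of $\mathrm{TV}_b(x^{(i)})$ converge to their mean in $L^2$. Cutting changes $\mathrm{Cr}/n$ by at most $2/m$, and the last incomplete block is negligible. Let $n\to\infty$ and then $m\to\infty$. ∎

**Lemma 11 (Closed-loop pulse rate).** *Run Muon with constant $a$. Suppose $D,T\to\infty$ and $\overline{\mathbb E}\varepsilon_k^2\to0$. Set $\zeta_k=\|\Lambda_k-\nu\|_F/D$, with $\nu$ subtracted entrywise. Then*

$$\lim_{n\to\infty}\limsup_{D\to\infty}\overline{\mathbb E}\,\zeta_k^2=0 .$$

*Proof.* Fix $n$, and choose the time $k<T$ and the entry uniformly at random. By Lemma 9 and the hypothesis, the next $n$ requests $x$ to this device converge in law to $\tilde x=(ay_l)_{l<n}$. Each request has second moment exactly $a^2$, because $U$ is orthogonal. We can therefore couple them so that $x-\tilde x\to0$ in $L^2$.

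Fix $\epsilon\le1/4$ with $1/\epsilon$ an integer, and suppose $\|x-\tilde x\|_1\le\epsilon$. The partial sums then differ by at most $\epsilon$. Whatever the buffer state, (11) gives $\theta',\theta''\in\epsilon\mathbb Z$ such that

$$\mathrm{Cr}(\tilde x;\theta'',1+3\epsilon)\le n\Lambda\le\mathrm{Cr}(\tilde x;\theta',1-3\epsilon)+1 .$$

The complementary event has vanishing probability. It contributes $o(1)$ to $\mathbb E(\Lambda-\nu)^2$, because $\Lambda\le(1+\|x\|_1)/n$ is uniformly square integrable.

There are finitely many choices of $\theta',\theta''$ modulo one. Apply Lemma 10 to each, and then let $\epsilon\to0$. ∎

### C.3 Proof of Proposition 3

The identity $\mathrm{TV}_1(ay)/a=\mathrm{TV}_{1/a}(y)$ gives monotonicity. The bound $\mathrm{TV}_1(x)\le\|x\|_1$ gives $\nu\le a\sqrt{2/\pi}$.

Partitioning at the sign changes of $x$ gives $\mathrm{TV}_1(x)\ge\|x\|_1-1-\#\{\text{sign changes}\}$. A sign change has probability $\arccos(\chi(t_1))/\pi$, which proves the lower bound on $1/R$. The stated limits follow, since $t_1\to1$ as $\beta\to1$.

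For $a\le1$, partition into blocks of length $\lceil a^{-2}\rceil\le2a^{-2}$. The correlations are nonnegative, so each block sum has variance at least one. Hence $\nu\ge\frac{a^2}2\,\mathbb E(|y_0|-1)_+\ge a^2/13$. With monotonicity, this also shows that $R$ is always finite.

Finally, the covariance matrix of $(y_k)_{k<n}$ is at most $v$ times the identity. Since $\mathrm{TV}_1$ is convex, replacing $ay$ by independent $N(0,a^2v)$ requests can only increase its expectation. Rule (1) implies $|N_k|\le(h_k+x_k)^2-h_{k+1}^2$. Independent requests therefore trigger at most $na^2v+1$ pulses in expectation, from any initial $h$. Equations (10) and (11) give $\nu\le a^2v$. ∎

## D The Sharp Ceiling

Call $ASB^{\mathsf T}$ a *core* matrix, and let $\mathcal PM=AA^{\mathsf T}MBB^{\mathsf T}$ be the orthogonal projection onto such matrices. The bound on the entries of $A$ and $B$ gives

$$\max_{ij}|[\mathcal PM]_{ij}|\le\frac CD\|\mathcal PM\|_F,\qquad \|\mathcal PM\|_F\le\frac CD\|M\|_1 . \tag{12}$$

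### D.1 Growth of the smoothed nuclear norm

Lemma 11 permits a few devices with abnormally low pulse rates. The next lemma is used to prevent error from accumulating on them. For deterministic $M$, define

$$\Phi(M)=\mathbb E\|M+\sigma'Z\|_*-\mathbb E\|\sigma'Z\|_*,\qquad d(M)=\Phi(M)-\|\mathcal PM\|_*+7r\sigma' .$$

**Lemma 12.** *If $D\ge r+2$, then $d(M)\ge0$ and*

$$\|M-\mathcal PM\|_F^2\le66\,d(M)^2+4\,d(M)\|\mathcal PM\|_* .$$

*Consequently $\|M\|_F\le C(\Phi(M)+\sigma)$. On any Frobenius ball of fixed radius, $\|M-\mathcal PM\|_F^2\le C\,d(M)$, with $C$ depending on the radius.*

*Proof.* Write matrices in $2\times2$ block form, using the ranges of $A$ and $B$ and their complements. The nuclear norm dominates the sum of the nuclear norms of the diagonal blocks. Also $\|Y\|_*\le\|Y_{22}\|_*+2r\|Y\|$. Hence, for all $M$ and $Y$,

$$\|M+Y\|_*-\|Y\|_*\ \ge\ \|M_{11}\|_*-3r\|Y\|+\|M_{22}+Y_{22}\|_*-\|Y_{22}\|_* . \tag{13}$$

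Take $Y=\sigma'Z$. Let $X=M_{22}+Y_{22}$, let $O'=\operatorname{msign}(Y_{22})$, and let $\Omega$ be the skew-symmetric part of $O'^{\mathsf T}M_{22}$. Consider $t\mapsto\langle O'e^{t\Omega},X\rangle$, where $e^{t\Omega}$ is the matrix exponential. This function is at most $\|X\|_*$. Its derivative at zero is $\|\Omega\|_F^2$, because $O'^{\mathsf T}Y_{22}$ is symmetric. Its second derivative is at least $-\|\Omega\|_F^2\|X\|$. Optimizing over $t$ gives

$$\|X\|_*-\|Y_{22}\|_*\ge\langle O',M_{22}\rangle+\frac{\|\Omega\|_F^2}{2(\|M_{22}\|_F+\|Y_{22}\|)} .$$

The matrix $O'$ is Haar distributed and independent of $\|Y_{22}\|$, and

$$\mathbb E\|\Omega\|_F^2=\tfrac12\big(1-\tfrac1{D-r}\big)\|M_{22}\|_F^2\ge\tfrac14\|M_{22}\|_F^2.$$

By Jensen's inequality,

$$\mathbb E\big[\|X\|_*-\|Y_{22}\|_*\big]\ge\frac{\|M_{22}\|_F^2}{8(\|M_{22}\|_F+2\sigma')}\ge\frac{\|M_{22}\|_F-2\sigma'}8 .$$

Substituting into (13) gives $d\ge\|M_{22}\|_F/8\ge0$.

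This argument applies to any pair of $r$-dimensional subspaces. Choosing the left subspace to contain the range of $MB$ gives $\|MB\|_*\le\Phi(M)+7r\sigma'=d+\|M_{11}\|_*$.

The singular values of $MB$ dominate those of $M_{11}$ term by term. Expanding the squared nuclear norms yields

$$\|M_{21}\|_F^2=\|MB\|_F^2-\|M_{11}\|_F^2\le\|MB\|_*^2-\|M_{11}\|_*^2\le d^2+2d\|M_{11}\|_* .$$

The same bound holds for $M_{12}$. Summing the three blocks proves the main inequality. The first consequence follows from $d+\|\mathcal PM\|_*=\Phi+7r\sigma'$. The second follows by treating $d\le1$ and $d>1$ separately. ∎

### D.2 Proof of Theorem 4

Here $\kappa=1$ and $L=O(\sqrt D)$. By (4) and (9), $\overline{\mathbb E}\varepsilon^2\to0$. Lemma 11 then gives window lengths $n=n(D)\le\log D$ with $\overline{\mathbb E}\zeta\to0$. We always have $\zeta\le C$.

Let $\Gamma(V)=V+A\nabla g(A^{\mathsf T}VB)B^{\mathsf T}$ be the normalized gradient, and abbreviate $\Gamma(V_k)$ to $\Gamma$. This map is $C$-Lipschitz in Frobenius norm, so (8) gives

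$$\overline{\mathbb E}\|M_k-\Gamma\|_*\le C\bar\delta D\to0. \tag{14}$$

**Step 1: separating the iterate from the current noise.** We claim

$$\overline{\mathbb E}\langle U,\Gamma\rangle\ge\overline{\mathbb E}\,\Phi(\Gamma)-o(1). \tag{15}$$

Start from $\langle U_k,M_k\rangle\ge\|M_k+\sigma'Z_k\|_*-\|\sigma'Z_k\|_*$. Choose $\ell=O(\log D)$ with $\beta^\ell\le D^{-2}$.

On the right, replace $M_k$ by $\Gamma(V_{k-\ell})$. By (14), this costs $O(\ell\bar\delta D)$ on average. Then resample the variables $\Xi_j$ with $j<k-\ell$ inside $Z_k$, at cost $O(\beta^\ell D)$. The resampled noise is independent of $V_{k-\ell}$, so the right side now has expectation $\mathbb E\,\Phi(\Gamma(V_{k-\ell}))$.

Shifting the time index and discarding boundary terms costs $O(\ell D/T)$. Applying (14) on the left proves (15).

**Step 2: a balance inequality for the spectral ball.** Let $\Pi$ be the Frobenius projection onto the convex set $\mathcal C=\{ASB^{\mathsf T}:\|S\|\le R\}$. It is $1$-Lipschitz and satisfies $\Pi=\Pi\mathcal P$. It is the gradient of $\Theta(V)=\frac12\|V\|_F^2-\frac12\operatorname{dist}(V,\mathcal C)^2$.

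Put $z(w)=\int_0^w du/F(u)=w+O(w^2)$, and define

$$V^\circ=\Pi\big(z(W)/\sqrt D\big),\qquad \Delta=V-V^\circ .$$

By (12), the entries $w^\circ$ of $\sqrt D\,V^\circ$ are $O(D^{-1/2})$, so they lie in $I$ for large $D$. The map $\mathcal T=\sqrt D\,\Delta$ is regular. It equals $F\odot\nabla\Psi$ for

$$\Psi(W)=\sum_{ij}\int_0^{W_{ij}}\frac{w}{F(w)}\,dw-D\,\Theta\big(z(W)/\sqrt D\big).$$

Divide the conclusion of Lemma 6 by $D$ and use (15). This gives $\overline{\mathbb E}\,Q\le o(1)$, where

$$Q=a\,\Phi(\Gamma)+a\langle U,\Delta-\Gamma\rangle+D^{-1/2}\langle\Lambda\odot\varrho(W),\Delta\rangle. \tag{16}$$

The matrix $\Delta-\Gamma=-V^\circ-A\nabla g\,B^{\mathsf T}$ is a core matrix of bounded nuclear norm.

**Step 3: convergence to the ball.** We bound $Q$ from below in two ranges.

*Large $\Delta$.* Since $\varrho(w)(w-w^\circ)\ge cw^2-C|ww^\circ|\ge-C/D$ and $\|\Lambda\|_1\le CD^2$, the last term of (16) is at least $-C$. Lemma 12 then gives $Q\ge c\|\Delta\|_F-C$. So there is a constant $K_1$ such that $Q\ge c\|\Delta\|_F$ whenever $\|\Delta\|_F\ge K_1$.

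*Bounded $\Delta$.* Suppose $\|\Delta\|_F\le K_1$. Then $\|V\|_F$ and $\|\Gamma\|_F$ are bounded. We have

$$\varrho(w)(w-w^\circ)\ge c(w-w^\circ)^2+\varrho(w^\circ)(w-w^\circ),\qquad \varrho(w^\circ)=w^\circ+O(1/D).$$

The entries of $V^\circ$ are $O(1/D)$. By Cauchy–Schwarz, the last term of (16) is therefore at least

$$c\langle\Lambda,\Delta^2\rangle+\nu\langle V^\circ,\Delta\rangle-C(\zeta+D^{-1/2}).$$

The projection property gives

$$\langle\Pi V,V-\Pi V\rangle=\max_{Y\in\mathcal C}\langle Y,V-\Pi V\rangle=R\,\|\mathcal P(V-\Pi V)\|_*.$$

By (12), $\|V^\circ-\Pi V\|_F\le CD^{-3/2}\|z(W)-W\|_1\le CD^{-1/2}$. Since $\nu R=a$, we obtain

$$\nu\langle V^\circ,\Delta\rangle\ge a\|\mathcal P\Delta\|_*-CD^{-1/2}.$$

Because $\Delta-\Gamma$ is a core matrix, $\langle U,\Delta-\Gamma\rangle\ge-\|\mathcal P\Delta\|_*-\|\mathcal P\Gamma\|_*$. The two terms $a\|\mathcal P\Delta\|_*$ cancel, which is where the value of $R$ enters. This leaves

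$$Q\ge a\,d(\Gamma)+c\langle\Lambda,\Delta^2\rangle-C(\zeta+\sigma+D^{-1/2}). \tag{17}$$

The first term controls the part of $\Delta$ outside the core. By Lemma 12,

$$\|\Delta-\mathcal P\Delta\|_F^2=\|\Gamma-\mathcal P\Gamma\|_F^2\le C\,d(\Gamma).$$

The second term controls the core part. By (12) and Cauchy–Schwarz,

$$\|\mathcal P\Delta\|_F\le\frac C{\nu D}\big(\langle\Lambda,|\Delta|\rangle+D\zeta\|\Delta\|_F\big)\le C\big(\langle\Lambda,\Delta^2\rangle^{1/2}+\zeta\big).$$

Combining (17) with the bound for large $\Delta$, we always have

$$Q\ge c\min\{\|\Delta\|_F,\|\Delta\|_F^2\}-C(\zeta+\sigma+D^{-1/2}).$$

Since $\overline{\mathbb E}\,Q\le o(1)$, it follows that

$$\overline{\mathbb E}\|\Delta\|_F\to0. \tag{18}$$

**Step 4: stationarity within the ball.** Put $S^\circ=A^{\mathsf T}V^\circ B$ and $\hat S=A^{\mathsf T}z(W)B/\sqrt D$. Both $z$ and $\varrho$ are Lipschitz and equal $w+O(w^2)$. Hence

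$$\|\hat S-S^\circ\|_F+\|\varrho(W)/\sqrt D-V^\circ\|_F\le C(\|\Delta\|_F+D^{-1/2}). \tag{19}$$

Multiply $\hat f$ by a smooth compactly supported cutoff equal to one near $\{\|S\|\le R\}$, and call the result $\tilde f$. Set $J=A\nabla\tilde f(\hat S)B^{\mathsf T}$. The map $\sqrt D\,J$ is regular and equals $F\odot\nabla\Psi$ for $\Psi=D\tilde f(\hat S)$. Lemma 6 gives

$$\overline{\mathbb E}\big\langle J,\ aU+\Lambda\odot\varrho(W)/\sqrt D\big\rangle\to0.$$

The entries of $J$ are $O(1/D)$. By (18), (19) and Cauchy–Schwarz, we may replace $\varrho(W)/\sqrt D$ by $V^\circ$. We may then replace $\Lambda$ by $\nu$, at cost $C\,\overline{\mathbb E}\zeta$. Finally, (19) lets us replace $J$ by $J^\circ=A\nabla\hat f(S^\circ)B^{\mathsf T}=\Gamma(V^\circ)$. Thus

$$\overline{\mathbb E}\langle J^\circ,aU+\nu V^\circ\rangle\to0 .$$

Write $U=\operatorname{msign}(J^\circ+Y)$ with $Y=M_k-\Gamma(V^\circ)+\sigma'Z_k$. By (14), (18) and $\sigma\to0$, we have $\overline{\mathbb E}\|Y\|\to0$. Inequality (13), applied to the core matrix $J^\circ$, gives

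$$\|J^\circ\|_*\ge\langle U,J^\circ\rangle\ge\|J^\circ+Y\|_*-\|Y\|_*\ge\|J^\circ\|_*-3r\|Y\|.$$

Dividing by $\nu$, we conclude that

$$\overline{\mathbb E}\big[R\|\nabla\hat f(S^\circ)\|_*+\langle\nabla\hat f(S^\circ),S^\circ\rangle\big]\to0 .$$

The bracket equals $\max_{\|S'\|\le R}\langle\nabla\hat f(S^\circ),S^\circ-S'\rangle$. It is a continuous nonnegative function on a fixed compact ball, and its zero set is $\mathcal K$. Therefore $\overline{\mathbb E}\operatorname{dist}(S^\circ,\mathcal K)\to0$. Together with (18), this proves the theorem. ∎
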